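# The exact rate of inertial splitting with scalar coefficients for symmetric semilinear inclusions in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia can accelerate forward–backward splitting in $L_p$, $1<p<\infty$, $p\ne2$, for solvable inclusions $0\in Ax+Lx-f$. Here $A$ is a pointwise maximal monotone operator and $I-L$ is a symmetric linear contraction of $L_1$ and $L_\infty$. Among methods that combine their vectors with scalar coefficients, the best worst-case residual after $n$ steps, in $L_p[0,1]$ or $\ell_p$, has the exact order
$$n^{-\beta_p},\qquad \beta_p=2-\frac2\pi\arcsin\Big|1-\frac2p\Big| .$$
This order is attained by a strongly convergent algorithm whose inertial weights are those of a fractional difference. In contrast, FISTA can diverge exponentially in the $L_p$ norm. For a bounded, possibly nonsymmetric $L$ with numerical range in a sector of half-angle $\theta\in(0,\pi/2)$, a variant of the algorithm has residual $O((\log n/n)^{2-2\theta/\pi})$.

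**Keywords.** Inertial algorithm; accretive operator; forward–backward splitting; optimal rate; strong convergence; Banach space

**MSC.** 47H06; 47J25; 65K15; 90C25

## 1. Introduction

Let $(\Omega,m)$ be a $\sigma$-finite measure space, let $1<p<\infty$, and let $\|\cdot\|$ be the norm of the real space $L_p=L_p(\Omega,m)$. An operator $A$ on $L_p$ is $m$-accretive if, for every $\gamma>0$, the resolvent $J^A_\gamma=(I+\gamma A)^{-1}$ is nonexpansive and defined on all of $L_p$. We consider the problem
$$\text{find } x\in L_p \text{ such that } 0\in Ax+Bx,\qquad Bx=Lx-f, \tag{1}$$
where $f\in L_p$ and $L$ is a bounded linear operator. The *residual* of a point $x$ is $\operatorname{dist}(0,(A+B)x)$.

We call $A$ *pointwise maximal monotone* if
$$Ax=\{\xi\in L_p:\ \xi(\omega)\in A_\omega(x(\omega))\ \text{a.e.}\},$$
where the $A_\omega$ are maximal monotone graphs in $\mathbb R^2$ whose resolvents depend measurably on $\omega$. Such an operator is $m$-accretive if its domain is nonempty. A *symmetric contraction* is a self-adjoint operator on $L_2$ that increases neither the $L_1$ norm nor the $L_\infty$ norm. It extends to a contraction of every $L_p$. Problems (1) in which $I-L$ is a symmetric contraction include $\ell_1$-regularized diagonally dominant quadratic problems and obstacle problems for reversible Markov chains.

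Inertia was introduced by Polyak [2] and Nesterov [3] to speed up iterative methods. In Hilbert spaces its effect is well understood. Combining FISTA [4] with the methods of [5,6] gives the residual $O(n^{-2})$ for composite convex problems, and this order is optimal [7].

In Banach spaces, Qin et al. [8] studied splitting for accretive and pseudocontractive operators, and Cholamjiak and Shehu [9] and Shehu and Gibali [10] studied inertial schemes. Luo, Tan and Li [1] proposed four inertial splitting algorithms in uniformly convex and $q$-uniformly smooth spaces, naming $L_p$ as their example. Their aim was faster convergence, and their evidence for it is numerical.

For general nonexpansive mappings in normed spaces, Halpern's iteration has residual $O(n^{-1})$ [11], and no Mann-type iteration has a better order [12]; see also [13]. The accelerated methods of [14] concern a different setting, in which the gradient is measured in the dual norm. This leaves the following question: *how much can inertia gain for a convex problem posed as an accretive inclusion in $L_p$?*

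We answer it for problem (1) and the following class of methods. A *scalar splitting method* starts from a vector $x_0$. At each step it applies $B$, or a resolvent of $A$, to a real linear combination of $x_0$ and the vectors computed so far. Its output is again such a combination. The coefficients may depend on the problem in any way.

This class contains multi-step inertia, restarts, norm safeguards and Anderson acceleration. It also contains Algorithms 2 and 4 of [1], run with $T=I$, no errors, equal starting points and a multiple of the identity as viscosity mapping.

Suppose that $p\neq2$, that $A$ is pointwise maximal monotone, that $I-L$ is a symmetric contraction, and that (1) has a solution. Put
$$\theta_p=\arcsin|1-2/p|,\qquad \beta_p=2-2\theta_p/\pi\in(1,2).$$
We prove the following.

- A scalar method whose coefficients depend only on $p$ converges strongly and has residual $O(n^{-\beta_p})$ (Theorem 3.1).
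- In $L_p[0,1]$ and in $\ell_p$, no scalar method has a better worst-case order, even for $A=0$ (Theorem 3.2).
- In these spaces, Nesterov-type inertia with parameters tending to one can diverge exponentially (Theorem 3.3).

Theorem 3.4 extends the upper bound, with a logarithmic loss, to sectorial operators $L$ that need not be symmetric or act on $L_2$.

Several ingredients are known. The angle $\theta_p$ is the optimal sectoriality angle for generators of symmetric contraction semigroups [15,16,17], and reductions of such estimates to two points appear in [17,18]. For linear equations, the link between a corner of the spectrum and the speed of polynomial methods is classical; see [19,20]. Multi-step inertia appears in [2,21], and fractional difference weights are treated in [22]. We also use a Zames–Falb multiplier [23,24], and our recursion is related to the recursive regularization of [25].

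The new step is the treatment of a set-valued nonlinearity in $L_p$ at the critical angle. We regard the whole trajectory at each $\omega$ as one vector, and weight its energy inequality by the $(p-2)$th power of a norm of that vector.

Section 2 collects the lemmas. Section 3 contains the algorithms and the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

**Lemma 2.1 ([26,27]).** *Let $G$ be $m$-accretive on $L_p$. Its sum with an everywhere defined Lipschitz accretive operator is $m$-accretive. For $\nu>0$ and $\hat x\in L_p$, the operator $F=G+\nu(I-\hat x)$ has a unique zero $z_F$, and*
$$\nu\|x-z_F\|\le\operatorname{dist}(0,Fx),\qquad \|z_F-z\|\le\|\hat x-z\|\quad\text{for } z\in G^{-1}(0).$$
*If $G^{-1}(0)\neq\emptyset$, then $z_F\to Q\hat x$ strongly as $\nu\to0$, where $Q$ is the sunny nonexpansive retraction onto $G^{-1}(0)$.*

Fix $\theta\in(0,\pi/2)$ and put
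$$\psi=\frac\pi2-\theta,\qquad \alpha=\frac{2\psi}\pi,\qquad \beta=1+\alpha=2-\frac{2\theta}{\pi}.$$
Define $c_k$ and $t_j$ by
$$(1-\zeta)^\alpha=1-\sum_{k\ge1}c_k\zeta^k,\qquad t_j=\sum_{k>j}c_k .$$
The $c_k$ are positive and have sum one. For $\mu\in(0,1)$, set
$$\sigma=\mu^{\alpha/\beta},\qquad \delta=1-\sigma,\qquad P=\lceil(\alpha\sigma)^{-1/\alpha}\rceil,\qquad N=2^{28}P. \tag{2}$$
Then $N\le C_\theta\,\mu^{-1/\beta}$.

Let $V$ be the space of real vectors $a=(a_{-P},\dots,a_N)$, with the convention $a_n=0$ for $n<-P$. Define
$$(Ma)_n=a_n-\delta\sum_{k=1}^Pc_ka_{n-k},\qquad \mathfrak m(a,b)=\sum_{n=-P}^Na_n(Mb)_n,\qquad |a|_M^2=\mathfrak m(a,a).$$
Write $\mathfrak m=\mathfrak s+\mathfrak a$, with $\mathfrak s$ symmetric and $\mathfrak a$ antisymmetric. Put $s_0(a)=0$ and $s_n(a)=(Ma)_n-(Ma)_{n-1}$ for $1\le n\le N$. Finally, let
$$\mathfrak e(a,b)=\sum_{n=1}^N\big(s_n(a)-s_{n-1}(a)\big)(Mb)_n,\qquad [a]^2=(Ma)_N^2+\sum_{n=1}^Ns_n(a)^2 .$$

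**Lemma 2.2.** *The following hold for all $a,b\in V$.*

(i) $t_P\le\sigma\sin\psi$, $\ \sum_{j=0}^P(\sigma+\delta t_j)\le5\sigma P$, *and* $\sigma\le\mu P$.

(ii) $\sigma\sum_n a_n^2\le|a|_M^2$ *and* $\sum_n(Ma)_n^2\le2|a|_M^2$.

(iii) $|\mathfrak a(a,b)|\le\tan\psi\,|a|_M|b|_M$.

(iv) $|\mathfrak e(a,b)|\le[a][b]$ *and* $[a]^2\le8|a|_M^2$.

**Proof.** (i) The coefficients of $(1-\zeta)^{\alpha-1}$ and $(1-\zeta)^{\alpha-2}$ give
$$t_P=\prod_{i=1}^P\Big(1-\frac\alpha i\Big)\le P^{-\alpha},\qquad \sum_{j=0}^Pt_j=\prod_{i=1}^P\Big(1+\frac{1-\alpha}i\Big)\le3P^{1-\alpha}.$$
Now use $P^{-\alpha}\le\alpha\sigma$, $\ \alpha\le\sin\psi$ and $P\ge\mu^{-1/\beta}$.

(ii) We have $M=I-K$, where $K$ has Euclidean operator norm at most $\delta$. This gives the first inequality. The second follows from
$$2|a|_M^2-\sum_n(Ma)_n^2=\sum_n a_n^2-\sum_n(Ka)_n^2\ge0.$$

(iii) The matrix $M$ is a section of the Toeplitz matrix with symbol
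$$\delta(1-\zeta)^\alpha+\Big(\sigma+\delta\sum_{k>P}c_k\zeta^k\Big),\qquad |\zeta|=1 .$$
Both summands lie in the convex cone $|\arg w|\le\psi$, the second by (i). By Parseval's identity, the numerical range of $M$ lies in this cone. Testing on $a+ib$ gives $2|\mathfrak a(a,b)|\le\tan\psi\,(|a|_M^2+|b|_M^2)$. Rescaling $a$ and $b$ proves (iii).

(iv) Summation by parts gives
$$\mathfrak e(a,b)=s_N(a)(Mb)_N-\sum_{n=1}^{N-1}s_n(a)s_{n+1}(b).$$
The first bound follows by the Cauchy–Schwarz inequality. The second follows from $[a]^2\le4\sum_n(Ma)_n^2$ and (ii). ∎

The next lemma is a discrete form of the Zames–Falb inequality [23].

**Lemma 2.3.** *Let $a,b\in V$. If the points $(b_n,a_n)$, together with $(0,0)$, form a monotone subset of $\mathbb R^2$, then $\mathfrak m(a,b)\ge0$.*

**Proof.** There is a convex function $\varphi\ge0$ with $\varphi(0)=0$ and $a_n\in\partial\varphi(b_n)$ for all $n$. Since $a_nb_n\ge0$,
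$$a_n(Mb)_n\ge\delta\sum_{k=1}^Pc_k\,a_n(b_n-b_{n-k})\ge\delta\sum_{k=1}^Pc_k\big(\varphi(b_n)-\varphi(b_{n-k})\big).$$
For each $k$, the sum over $n$ of the last bracket is $\sum_{n>N-k}\varphi(b_n)\ge0$. ∎

For $\ell>0$, consider the lens
$$K_\ell=\{\lambda\in\mathbb C:\ |\arg\lambda|+|\arg(\ell-\lambda)|\le\theta\}\cup\{0,\ell\}.$$
We need the following case of Szegő's inequality [19].

**Lemma 2.4.** *Every complex polynomial $\Pi$ of degree at most $d$, $d\ge1$, satisfies $|\Pi'(0)|\le15\,\ell^{-1}d^{\beta}\max_{K_\ell}|\Pi|$.*

**Proof.** The function $w=(\lambda/(\lambda-\ell))^{1/\beta}$ maps the complement of $K_\ell$ in the Riemann sphere conformally onto the right half-plane, with $w(\infty)=1$. By the maximum principle,
$$|\Pi(\lambda)|\le\Big|\frac{1+w}{1-w}\Big|^d\max_{K_\ell}|\Pi|\qquad(\lambda\notin K_\ell).$$
If $|\lambda|=\ell d^{-\beta}/5$, then $|w|\le1/(2d)$, so the first factor is at most $3$. Cauchy's estimate on this circle finishes the proof. ∎

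**Lemma 2.5 (Poincaré; see [28]).** *Let $\pi_{n+1}=a_n\pi_n+b_n\pi_{n-1}$ in $\mathbb C$, where $a_n\to a$, $b_n\to b$ and $\pi_n\ne0$ for all $n$. If the roots of $\zeta^2=a\zeta+b$ have different moduli, then $\pi_{n+1}/\pi_n$ converges to one of them.*

## 3. Main results

We use the following conditions.

**Condition 3.1.** The operator $A$ is pointwise maximal monotone, $Bx=Lx-f$ with $f\in L_p$, and $Z=(A+B)^{-1}(0)$ is nonempty.

**Condition 3.2.** We have $p\ne2$, and $I-L$ is a symmetric contraction.

Up to and including Theorem 3.3 we take $\theta=\theta_p$, so that
$$\beta=\beta_p,\qquad \tan\psi=\frac{2\sqrt{p-1}}{|p-2|}. \tag{3}$$
Choose $\rho\in(0,1)$ with $(9+\tan\psi)(\rho+\rho^{p-1})\le1$, and put
$$C_0=1+\rho^{-|p-2|/2},\qquad \gamma=\frac1{2C_0}.$$
Under the two conditions, $I-\gamma B$ is nonexpansive and $A+B$ is $m$-accretive. The letters $c$ and $C$ denote positive constants that depend only on $p$.

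A *regularization with modulus $\nu>0$* is an operator $F=\gamma(A+B)+\nu(I-\hat x)$ with $\hat x\in L_p$. We denote its zero by $z_F$, and write
$$J_F(w)=J^A_{\gamma/(1+\nu)}\Big(\frac{w+\nu\hat x}{1+\nu}\Big)$$
for the resolvent of its pointwise part $F-\gamma B$.

---

**Algorithm 1.** The fractional inertial sweep $\mathcal T_\mu(F,u_0)$.

**Initialization:** Let $\mu\in(0,1)$, and let $F$ be a regularization with modulus at least $\mu$. Take $\delta,P,N$ from (2). Set $y_0=u_0$, and $u_n=u_0$ for $n<0$.

**Iterative steps:** For $n=1,\dots,N$, compute
$$\begin{cases}y_n=u_{n-1}+\delta\sum_{k=1}^Pc_k\,(u_{n-k}-u_{n-k-1}),\\ w_n=y_n+u_{n-1}-y_{n-1},\\ u_n=J_F(y_n-\gamma Bw_n).\end{cases}$$

**Output:** $\mathcal T_\mu(F,u_0)=\frac1N\sum_{n=1}^Nu_n$.

---

For $a\in V$, let $\Phi(a)=|a|_M^{p-2}a$ and $W(a)=|a|_M^{p-2}[a]^2$, both taken to be zero at $a=0$. The operator $L$ acts on $L_p(\Omega;V)$ componentwise.

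**Lemma 3.1.** *Suppose that Condition 3.2 holds, and put $\mathfrak b=\mathfrak m-\mathfrak e$. Then, for every $e\in L_p(\Omega;V)$,*
$$\int\mathfrak b(Le,\Phi(e))\,dm\ge-C_0\int W(e)\,dm .$$

**Proof.** *Step 1.* We show that
$$\mathfrak m(a-b,\Phi(a)-\Phi(b))\ge0\qquad(a,b\in V). \tag{4}$$
The map $\Phi$ is homogeneous and absolutely continuous along segments. It therefore suffices to prove $\mathfrak m(d,\Phi'(a)d)\ge0$ when $|a|_M=1$. Write $d=ta+d'$ with $\mathfrak s(a,d')=0$. Then $\Phi'(a)d=d+(p-2)ta$. By Lemma 2.2(iii) and (3),
$$\begin{aligned}\mathfrak m(d,\Phi'(a)d)&=(p-1)t^2+|d'|_M^2+(p-2)\,t\,\mathfrak a(d',a)\\&\ge\big(2\sqrt{p-1}-|p-2|\tan\psi\big)|t|\,|d'|_M=0 .\end{aligned}$$

*Step 2.* We show that
$$\mathfrak b(a-b,\Phi(a)-\Phi(b))\ge-C_0\big(W(a)+W(b)\big). \tag{5}$$
By symmetry, assume $|b|_M\le|a|_M$. Lemma 2.2 gives
$$|\mathfrak b(a,b)|\le(9+\tan\psi)|a|_M|b|_M,\qquad \mathfrak b(a,\Phi(a))\ge|a|_M^p-W(a).$$
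If $|b|_M\le\rho|a|_M$, the left side of (5) is therefore at least
$$|a|_M^p-W(a)-W(b)-(9+\tan\psi)(\rho+\rho^{p-1})|a|_M^p\ge-W(a)-W(b).$$
If $|b|_M>\rho|a|_M$, then
$$\big(|a|_M^{p-2}+|b|_M^{p-2}\big)[a][b]\le2\rho^{-|p-2|/2}\sqrt{W(a)W(b)} .$$
In this case Lemma 2.2(iv) gives $|\mathfrak e(a-b,\Phi(a)-\Phi(b))|\le C_0(W(a)+W(b))$, and (5) follows from (4).

*Step 3.* Both sides of the assertion are continuous on $L_p(\Omega;V)$. So we may assume that $e=\sum_ia^i1_{\Omega_i}$, with finitely many disjoint sets $\Omega_i$ of finite measure $m_i$. Put
$$k_{ij}=\int_{\Omega_i}(I-L)1_{\Omega_j}\,dm,\qquad \epsilon_{ij}=\operatorname{sign}k_{ij}.$$
Then $k_{ij}=k_{ji}$ and $\sum_j|k_{ij}|\le m_i$. Since $\Phi$ is odd,
$$\begin{aligned}\int\mathfrak b(Le,\Phi(e))\,dm={}&\sum_i\Big(m_i-\sum_j|k_{ij}|\Big)\mathfrak b(a^i,\Phi(a^i))\\&+\frac12\sum_{i,j}|k_{ij}|\,\mathfrak b\big(a^i-\epsilon_{ij}a^j,\ \Phi(a^i)-\Phi(\epsilon_{ij}a^j)\big).\end{aligned}$$
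Apply (5) to each term, with $b=0$ in the first sum. The total is at least $-C_0\sum_im_iW(a^i)$. ∎

**Lemma 3.2.** *Suppose that Conditions 3.1 and 3.2 hold. Then Algorithm 1 satisfies*
$$\|\mathcal T_\mu(F,u_0)-z_F\|\le2^{-11}\mu^{-1}\operatorname{dist}(0,Fu_0). \tag{6}$$

**Proof.** We may assume $Fu_0\ne\emptyset$. Let $r\in Fu_0$, and put $z=z_F$ and $e_n=u_n-z$. Regard $e=(e_{-P},\dots,e_N)$ as an element of $L_p(\Omega;V)$, and write $v=Me$ and $s_n=s_n(e)$.

*Step 1.* We derive a pointwise energy inequality. The definitions of $y_n$ and $w_n$ give
$$u_n-y_n=s_n\quad(0\le n\le N),\qquad u_n-w_n=s_n-s_{n-1}\quad(1\le n\le N).$$
The pointwise operator $F-\gamma B$ contains the pairs
$$(z,-\gamma Bz),\qquad (u_0,\ r-\gamma Bu_0),\qquad (u_n,\ y_n-\gamma Bw_n-u_n)\quad(n\ge1).$$
Subtracting the first pair from the others gives pairs $(e_n,\eta_n)$, where
$$\eta_n=\begin{cases}r-\gamma Le_n,&-P\le n\le0,\\ -s_n-\gamma Le_n+\gamma L(u_n-w_n),&1\le n\le N.\end{cases} \tag{7}$$
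The modulus of $F$ is at least $\mu$. Hence, for almost every $\omega$, the points $(e_n(\omega),\eta_n(\omega)-\mu e_n(\omega))$ and the origin form a monotone set. Lemma 2.3 gives $\mathfrak m(\eta,e)\ge\mu|e|_M^2$.

Since $s_n=v_n-v_{n-1}$ for $n\ge1$, we also have $\sum_{n=1}^Ns_nv_n=\frac12[e]^2-\frac12v_0^2$. Substituting (7), we obtain almost everywhere
$$\mu|e|_M^2+\gamma\,\mathfrak b(Le,e)+\frac12[e]^2\le r\sum_{n=-P}^0v_n+\frac12v_0^2 . \tag{8}$$

*Step 2.* We bound the right side of (8). For $0\le j\le P$ we have $v_{j-P}=(\sigma+\delta t_j)e_0$. In particular, $|v_0|\le2\sigma|e_0|$. By Lemma 2.2(i), the right side of (8) is at most
$$\sigma P|e_0|\,g,\qquad\text{where } g=5|r|+2\mu|e_0| .$$
Lemma 2.2(ii) gives $\sigma Pe_0^2\le|e|_M^2$, so this is at most $\sqrt{\sigma P}\,|e|_M\,g$. Lemma 2.1 gives $\mu\|e_0\|\le\|r\|$, and hence $\|g\|\le7\|r\|$.

*Step 3.* Put $X=\||e|_M\|$. Multiply (8) by $|e|_M^{p-2}$ on the set where $e\ne0$, and integrate. By Lemma 3.1 and $\gamma C_0=1/2$, the second and third terms on the left have a nonnegative total. Hölder's inequality then gives
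$$\mu X\le7\sqrt{\sigma P}\,\|r\| . \tag{9}$$
By Lemma 2.2(ii), $\big|\frac1N\sum_{n=1}^Ne_n\big|\le|e|_M/\sqrt{\sigma N}$. Therefore
$$\|\mathcal T_\mu(F,u_0)-z\|\le7\sqrt{P/N}\,\|r\|/\mu\le2^{-11}\|r\|/\mu .$$
Taking the infimum over $r\in Fu_0$ proves (6). ∎

A sweep turns a bound on the residual into a bound on the distance to the solution. The next algorithm turns a distance bound back into a residual bound by solving better conditioned problems recursively.

---

**Algorithm 2.** The fractional inertial splitting algorithm.

**Initialization:** Let $x_0\in L_p$ and $\mu_k=256^{-k}$. For regularizations $F$, define the following procedures.

- $\mathcal R_0(F,x)=J_F(x-\gamma Bx)$.
- For $k\ge1$ and $F$ of modulus at least $\mu_k$, the procedure $\mathcal S_k(F,x)$ repeats $x\leftarrow\mathcal T_{\mu_k}(F,\mathcal R_{k-1}(F,x))$ eleven times and then returns $\mathcal R_{k-1}(F,x)$.
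- For $k\ge1$, $\ \mathcal R_k(F,x)=\mathcal S_k(F+\mu_k(I-x),\,x)$.

**Iterative steps:** For $k=1,2,\dots$, compute
$$x_k=\mathcal S_k(F_k,x_{k-1}),\qquad F_k=\gamma(A+B)+\mu_k(I-x_0).$$

---

**Remark 3.1.** Algorithm 2 is a scalar splitting method. Its coefficients depend only on $p$, and it computes no norms. Each forward–backward step uses one evaluation of $B$ and one resolvent of $A$.

**Theorem 3.1.** *Suppose that Conditions 3.1 and 3.2 hold. Then the sequence $\{x_k\}$ generated by Algorithm 2 converges strongly to $Qx_0$, where $Q$ is the sunny nonexpansive retraction onto $Z$. The point $x_k$ is obtained after at most $C\mu_k^{-1/\beta_p}$ forward–backward steps in total, and*
$$\operatorname{dist}(0,(A+B)x_k)\le6\gamma^{-1}\mu_k\operatorname{dist}(x_0,Z)\qquad(k\ge1). \tag{10}$$

**Proof.** *Step 1.* We show by induction that
$$\operatorname{dist}\big(0,F\mathcal R_k(F,x)\big)\le4\mu_k\|x-z_F\|\qquad(k\ge0), \tag{11}$$
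$$\operatorname{dist}\big(0,F\mathcal S_k(F,x)\big)\le\tfrac12\mu_k\|x-z_F\|\qquad(k\ge1). \tag{12}$$
Let $y=\mathcal R_0(F,x)$. Then $\|y-z_F\|\le\|x-z_F\|$ and $(I-\gamma L)(x-y)\in Fy$. This proves (11) for $k=0$.

Assume (11) for $k-1$. By (6), each repetition in $\mathcal S_k$ multiplies the distance to $z_F$ by at most $2^{-11}\cdot4\mu_{k-1}/\mu_k=1/2$. The output of $\mathcal S_k$ therefore has $F$-residual at most $4\mu_{k-1}2^{-11}\|x-z_F\|$, which is (12).

Now let $F'=F+\mu_k(I-x)$, $y=\mathcal S_k(F',x)$ and $d=\|x-z_F\|$. Lemma 2.1 gives $\|x-z_{F'}\|\le2d$. By (12), $\operatorname{dist}(0,F'y)\le\mu_kd$, and so $\|y-z_{F'}\|\le d$. Thus $\|y-x\|\le3d$, and
$$\operatorname{dist}(0,Fy)\le\operatorname{dist}(0,F'y)+\mu_k\|y-x\|\le4\mu_kd .$$
This is (11) for $k$.

*Step 2.* We count the steps. Let $n_k$ be the cost of $\mathcal R_k$, which for $k\ge1$ is also the cost of $\mathcal S_k$. Then $n_0=1$ and
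$$n_k\le12\,n_{k-1}+C\,256^{k/\beta}.$$
Since $256^{1/\beta}>16>12$, both $n_k$ and $n_1+\dots+n_k$ are at most $C\,256^{k/\beta}$.

*Step 3.* We prove convergence and (10). Put $z_0=x_0$, $z_k=z_{F_k}$ and $\epsilon_k=\|x_k-z_k\|$. By (12) and Lemma 2.1,
$$\epsilon_k\le\tfrac12\|x_{k-1}-z_k\|\le\tfrac12\big(\epsilon_{k-1}+\|z_k-z_{k-1}\|\big). \tag{13}$$
Lemma 2.1 also gives $z_k\to Qx_0$. Hence $\epsilon_k\to0$ and $x_k\to Qx_0$.

Let $z\in Z$ and $D=\|x_0-z\|$. All the $z_k$ lie within distance $D$ of $z$, so (13) gives $\epsilon_k\le2D$. It follows that $\|x_{k-1}-z_k\|\le4D$ and $\|x_k-x_0\|\le4D$. By (12),
$$\gamma\operatorname{dist}(0,(A+B)x_k)\le\operatorname{dist}(0,F_kx_k)+\mu_k\|x_k-x_0\|\le6\mu_kD .$$
Taking the infimum over $z\in Z$ completes the proof. ∎

We turn to the lower bound. Although $L$ has real spectrum on $L_2$, it can imitate non-real eigenvalues on $L_p$. We use a reversible random walk with a small drift.

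**Lemma 3.3.** *Let $p\ne2$, and let $E$ be $L_p[0,1]$ or $\ell_p$. There is $\ell>0$, depending only on $p$, with the following property. For every $\lambda\in K_\ell\setminus\{0\}$ and $d\ge1$, there are an operator $L$ satisfying Condition 3.2 and a vector $x\in E$ with $\|x\|\le1$ such that*
$$\|\Pi(L)x\|\ge\tfrac16|\Pi(\lambda)|$$
*for all real polynomials $\Pi$ of degree at most $d$. Moreover, $0\le L\le I$ on $L_2$, and the pair $(L,x)$ can be supported in any prescribed subinterval of $[0,1]$ or infinite subset of $\mathbb N$.*

**Proof.** *Step 1.* Let $\kappa=1-2/p$, so that $|\kappa|=\sin\theta$. For small $v>0$ and $|\tau|\le\cos\theta$, we have uniformly
$$\Lambda(v,\tau):=1-\frac{\cosh((\kappa+i\tau)v)}{\cosh v}=\frac{v^2}2\big(\cos^2\theta+\tau^2-2i\kappa\tau\big)\big(1+O(v^2)\big).$$
At $\tau=\pm\cos\theta$ the first bracket equals $2\cos\theta\,(\cos\theta\mp i\kappa)$. These two numbers have arguments $\theta$ and $-\theta$, in some order.

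By continuity in $\tau$, there are $c_1,C_1>0$ such that, for all small $v$, every $\lambda$ with
$$0<|\lambda|\le c_1v^2,\qquad |\arg\lambda|\le\theta-C_1v^2$$
has the form $t\Lambda(v,\tau)$ with $0<t\le1/2$. Given a small $\lambda\neq0$, choose $v$ with $|\lambda|\le c_1v^2\le2|\lambda|$ and $e^{2v}$ rational. The representation then exists whenever
$$|\arg\lambda|\le\theta-C_2|\lambda|,\qquad C_2=2C_1/c_1. \tag{14}$$

If $\ell$ is small, every $\lambda\in K_\ell\setminus\{0\}$ satisfies (14). Indeed, $|\lambda|\le\ell$ and $|\ell-\lambda|\le\ell$ on $K_\ell$. The claim is thus clear when $|\arg\lambda|\le\theta/2$. In the remaining case,
$$\theta-|\arg\lambda|\ge|\arg(\ell-\lambda)|\ge|\operatorname{Im}\lambda|/\ell\ge|\lambda|\sin(\theta/2)/\ell .$$

*Step 2.* Write $\lambda=t\Lambda(v,\tau)$ as in Step 1. Choose disjoint sets $I_1,\dots,I_{3d}$ whose measures are proportional to $e^{2vk}$. This is possible in $\mathbb N$ because $e^{2v}$ is rational. Let $\bar u_k$ be the mean of a function $u$ on $I_k$, with $\bar u_0=\bar u_{3d+1}=0$. Define
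$$Su=\sum_{k=1}^{3d}\frac{e^v\bar u_{k+1}+e^{-v}\bar u_{k-1}}{2\cosh v}\,1_{I_k}.$$
This operator contracts $L_\infty$. It is self-adjoint because $m(I_k)e^v=m(I_{k+1})e^{-v}$, and so it also contracts $L_1$. Let $Lu=t(u-Su)$ on $\bigcup_kI_k$, and $Lu=0$ elsewhere. Then Condition 3.2 holds, and $0\le L\le I$ on $L_2$.

Let $u$ be the multiple of $\sum_ke^{kv(i\tau-2/p)}1_{I_k}$ with norm one. Each $I_k$ carries the same share of $\|u\|^p$. We have $Lu=\lambda u$ on $I_2,\dots,I_{3d-1}$, and $L$ couples only neighbouring sets. Therefore $\Pi(L)u=\Pi(\lambda)u$ on $I_{d+1},\dots,I_{2d}$, and
$$\|\Pi(L)u\|^p\ge|\Pi(\lambda)|^p/3 .$$

To obtain a real vector, take two disjoint copies of this construction and put $x=2^{-1/p}(\operatorname{Re}u\oplus\operatorname{Im}u)$. Then $\|x\|\le1$ and $\|\Pi(L)x\|^p\ge2^{-p}|\Pi(\lambda)|^p/3$. ∎

Countable direct sums of these operators, placed on disjoint sets, again satisfy Condition 3.2.

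**Theorem 3.2.** *Let $p\ne2$, let $E$ be $L_p[0,1]$ or $\ell_p$, and let $A=0$ and $x_0=0$.*

(i) *For each $n\ge1$ there is a problem satisfying Conditions 3.1 and 3.2, with $\operatorname{dist}(x_0,Z)\le1$, on which every output $y$ of a scalar splitting method using at most $n$ evaluations of $B$ satisfies*
$$\|By\|\ge c\,n^{-\beta_p}.$$

(ii) *There is a single such problem on which $\|By\|\ge c\,n^{-\beta_p}(\log n)^{-2}$ for all $n\ge2$ and all such outputs.*

**Proof.** *Step 1.* Fix $d\geq1$. By compactness, there is a finite set $\{\lambda_j\}\subset K_\ell\setminus\{0\}$ such that $\max_j|\Pi(\lambda_j)|\ge\frac12\max_{K_\ell}|\Pi|$ for all complex polynomials of degree at most $d$. Lemma 2.4 and the Hahn–Banach theorem give complex numbers $b_j$ such that, for these polynomials,
$$\Pi'(0)=\sum_jb_j\Pi(\lambda_j),\qquad b:=\sum_j|b_j|\le Cd^{\beta}.$$
Apply Lemma 3.3 to each $\lambda_j$, on disjoint sets, to obtain pairs $(L_j,x^j)$. Put
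$$L=\bigoplus_jL_j,\qquad x^*=\bigoplus_j(|b_j|/b)^{1/p}x^j.$$
Then $\|x^*\|\le1$. By Jensen's inequality, every real $\Pi$ of degree at most $d$ satisfies
$$\|\Pi(L)x^*\|\ge\frac16\Big(\sum_j\frac{|b_j|}b|\Pi(\lambda_j)|^p\Big)^{1/p}\ge c\,d^{-\beta}|\Pi'(0)| . \tag{15}$$

*Step 2.* Let $Bx=L(x-x^*)$, so that $x^*\in Z$. All resolvents of $A=0$ are the identity. After $n$ evaluations of $B$, every available vector therefore lies in $\operatorname{span}\{Lx^*,\dots,L^nx^*\}$. Hence $By=-\Pi(L)x^*$ for a real polynomial $\Pi$ with $\deg\Pi\le n+1$ and $\Pi'(0)=1$. Taking $d=n+1$ in (15) proves (i).

For (ii), take the direct sum of the problems from Step 1 with $d=2^i$, $i\ge1$, and multiply the $i$th vector by $1/(2i^2)$. The same polynomial $\Pi$ acts on every summand. Apply (15) to the summand with $2^{i-1}<n+1\le2^i$. ∎

**Corollary 3.1.** *Let $p\ne2$, and let $E$ be $L_p[0,1]$ or $\ell_p$. Consider all problems on $E$ that satisfy Conditions 3.1 and 3.2 and $\operatorname{dist}(x_0,Z)\le1$. Let $R_n$ be the infimum of the worst-case residual over scalar splitting methods that use at most $n$ evaluations of $B$ and $n$ resolvents of $A$. Then*
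$$c\,n^{-\beta_p}\le R_n\le C\,n^{-\beta_p}\qquad(n\ge1).$$

**Proof.** The lower bound is Theorem 3.2(i). For the upper bound, return $x_k$ for the largest $k$ whose cost bound in Theorem 3.1 is at most $n$. If there is no such $k\ge1$, then $n\le C$, and one forward–backward step gives a residual of at most $2/\gamma$. ∎

The usual form of inertia behaves much worse. The next theorem applies, in particular, to Nesterov's method and FISTA.

**Theorem 3.3.** *Let $p\ne2$, and let $E$ be $L_p[0,1]$ or $\ell_p$. There is a problem satisfying Conditions 3.1 and 3.2, with $A=0$ and $0\le L\le I$ on $L_2$, that has the following property. For every $h\in(0,1]$ and every sequence $\delta_n\in[0,1]$ tending to $1$, the iterates*
$$x_0=x_1=0,\qquad x_{n+1}=(I-hB)\big(x_n+\delta_n(x_n-x_{n-1})\big)$$
*satisfy $\liminf_{n\to\infty}\|x_n\|^{1/n}>1$.*

**Proof.** *Step 1.* Fix $\lambda\in K_\ell$ with $\arg\lambda=-\theta/2$ and $|\lambda|>0$ small. Apply Lemma 3.3 with $d=2^i$, $i\ge1$, and take the direct sum with the vectors weighted by $1/(2i^2)$. This gives $L$ and $x^*$ such that
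$$\|\Pi(L)x^*\|\ge c\,(\log n)^{-2}|\Pi(\lambda)|$$
for all $n\ge2$ and all real $\Pi$ of degree at most $n$. Let $Bx=L(x-x^*)$. Then $x_n-x^*=-\pi_n(L)x^*$ for real polynomials $\pi_n$ of degree at most $n$. It suffices to show that $|\pi_n(\lambda)|$ grows exponentially.

*Step 2.* Put $t=\sqrt{1-h\lambda}$, so that $\operatorname{Im}t>0$. At the point $\lambda$,
$$\pi_0=\pi_1=1,\qquad \pi_{n+1}=t^2\big((1+\delta_n)\pi_n-\delta_n\pi_{n-1}\big).$$
The ratios $q_n=\pi_{n+1}/(t\pi_n)$ satisfy
$$q_1=t,\qquad q_n=(1+\delta_n)t-\delta_n/q_{n-1}.$$
By induction, they are well defined and $\operatorname{Im}q_n\ge\operatorname{Im}t$.

The roots $t\pm i\sqrt{h\lambda}$ of $q+1/q=2t$ have product one. Their moduli differ because $t$ is not real. By Lemma 2.5, $q_n$ converges to a root $q$, and $\operatorname{Im}q>0$. The identity $(1-|q|^{-2})\operatorname{Im}q=2\operatorname{Im}t$ shows that $q$ is the root of larger modulus. Hence
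$$\lim_{n\to\infty}\Big|\frac{\pi_{n+1}(\lambda)}{\pi_n(\lambda)}\Big|=|tq|=1+\sqrt{h|\lambda|}\,\sin(\theta/4)+O(h|\lambda|).$$
If $|\lambda|$ was chosen small enough, this exceeds $1$ for every $h\in(0,1]$. ∎

Finally, we remove the symmetry. The following condition refers to $L_p$ alone.

**Condition 3.3.** The operator $L$ has norm at most one on $L_p$. For some $\theta\in(0,\pi/2)$ and every complex-valued $u\in L_p$, the number $\int(Lu)\,\bar u\,|u|^{p-2}\,dm$ lies in the closed sector $|\arg w|\le\theta$.

Under this condition, use the parameters of Section 2 for the given $\theta$, and take $\gamma=1/2$. In Algorithm 1, let $w_n$ instead be the result of
$$j_\mu=\Big\lceil\log_2\frac{32N}{\mu\sqrt\sigma}\Big\rceil$$
iterations of the map $u\mapsto J_F(y_n-\gamma Bu)$, started at $u_{n-1}$.

**Theorem 3.4.** *Let $1<p<\infty$, and suppose that Conditions 3.1 and 3.3 hold. With the above modification, Algorithm 2 converges strongly to $Qx_0$, satisfies (10), and produces $x_k$ within $C_\theta\,k\,\mu_k^{-1/\beta}$ forward–backward steps. Consequently, a budget of $n\ge2$ steps yields a point with residual at most*
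$$C_\theta\Big(\frac{\log n}n\Big)^{2-2\theta/\pi}\operatorname{dist}(x_0,Z),$$
*where $C_\theta$ depends only on $\theta$.*

**Proof.** *Step 1.* We show that
$$\int\mathfrak m(Le,\Phi(e))\,dm\ge0\qquad(e\in L_p(\Omega;V)). \tag{16}$$
By Lemma 2.2(iii), $H=\mathfrak s-i\,\mathfrak a/\tan\psi$ extends to a positive semidefinite Hermitian form on the complexification of $V$. On real vectors, $\operatorname{Re}(e^{i\psi}H)=\cos\psi\;\mathfrak m$.

Let $G$ be a circular complex Gaussian linear functional with covariance $H$. For $b\neq0$, the variable $G(a)-H(a,b)G(b)/|b|_M^2$ is centred and independent of $G(b)$. Therefore, for some $c_p>0$,
$$\mathbb E\big[G(a)\,\overline{G(b)}\,|G(b)|^{p-2}\big]=c_p\,H(a,b)\,|b|_M^{p-2}.$$
Apply Condition 3.3 to $u=G(e)$, for which $Lu=G(Le)$. Multiply by $e^{i\psi}$, and take real parts and expectations. Since $\theta+\psi=\pi/2$, this gives (16).

*Step 2.* We prove (6) for the modified sweep, in the notation of Lemma 3.2. The operator $L$ is accretive, so Lemma 2.1 still applies. The inner map is a $1/2$-contraction. Using $z=J_F(z-\gamma Bz)$, we see that its first step has length at most
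$$\|y_n-z\|+\tfrac32\|e_{n-1}\|\le5\max_j\|e_j\|\le5\sigma^{-1/2}X .$$
Hence $\|\gamma L(u_n-w_n)\|\le\frac52\,2^{-j_\mu}\sigma^{-1/2}X$.

Formula (7) still holds. So does (8), with $\mathfrak m$ in place of $\mathfrak b$ and the extra term $\sum_{n\ge1}\gamma L(u_n-w_n)\,v_n$ on the right. Since $|v_n|\le\sqrt2\,|e|_M$, the argument leading to (9), now based on (16), gives
$$\mu X\le7\sqrt{\sigma P}\,\|r\|+4N\,2^{-j_\mu}\sigma^{-1/2}X\le7\sqrt{\sigma P}\,\|r\|+\frac{\mu X}8 .$$
Thus $\mu X\le8\sqrt{\sigma P}\,\|r\|$. As $8\sqrt{P/N}=2^{-11}$, inequality (6) follows.

*Step 3.* We have $\|I-\gamma L\|\le3/2$. The point $\mathcal R_0(F,x)$ therefore has $F$-residual at most $\frac32\cdot\frac52\|x-z_F\|$, so (11) holds for $k=0$. The rest of the proof of Theorem 3.1 applies unchanged, except that a sweep at level $k$ costs an additional factor $j_{\mu_k}+1\le C_\theta k$. The bound for a given budget follows as in Corollary 3.1. ∎

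## 4. Examples

The examples below illustrate the assumptions. No numerical experiments are reported.

**Example 4.1.** Let $L=(L_{ij})$ be an infinite symmetric matrix with $\sum_{j\ne i}|L_{ij}|\le L_{ii}\le1$ for every $i$. Then $I-L$ is a symmetric contraction. For $\lambda>0$ and $f\in\ell_p$, consider
$$0\in\lambda\,\partial|\cdot|(x_i)+(Lx)_i-f_i\qquad(i\in\mathbb N).$$
This is the optimality system of $\frac12\langle Lx,x\rangle-\langle f,x\rangle+\lambda\|x\|_1$, and the backward step is soft thresholding. If the system has a solution in $\ell_p$, $p\neq2$, then Theorem 3.1 applies. After rescaling, the minimization problem in Example 4.1 of [1] is a finite-dimensional case in which $L$ is a multiple of the identity. The inclusion in $\ell_3$ in Example 4.3 of [1] also satisfies Conditions 3.1 and 3.2 after rescaling.

**Example 4.2.** Let $S$ be the transition operator of a Markov chain that is reversible with respect to $m$, and let $f,g\in L_p$. The undiscounted optimal stopping equation
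$$x=\max\{g,\ f+Sx\}$$
is problem (1) with $L=I-S$ and $A_\omega$ the normal cone of $[g(\omega),\infty)$. The Bellman error $\|x-\max\{g,f+Sx\}\|$ is at most the residual of $x$. If $p\neq2$ and an $L_p$ solution exists, Algorithm 2 makes this error $O(n^{-\beta_p})$ in $n$ steps. No spectral gap is needed.

**Example 4.3.** The exponent is the same for $p$ and its conjugate exponent.

| $p$ | $3$ or $3/2$ | $4$ or $4/3$ | $10$ or $10/9$ | $100$ or $100/99$ |
|---|---|---|---|---|
| $\beta_p$ | $\approx1.784$ | $5/3$ | $\approx1.410$ | $\approx1.128$ |

It tends to Nesterov's exponent $2$ as $p\to2$, and to Halpern's exponent $1$ as $p\to1$ or $p\to\infty$.

## 5. Conclusions

For a pointwise maximal monotone $A$ and a symmetric contraction $I-L$, the optimal residual of scalar splitting methods in $L_p[0,1]$ and $\ell_p$, $p\ne2$, has the exact order $n^{-\beta_p}$. Inertia thus improves on the general rate $n^{-1}$ by a power of $n$ for every such $p$, but with scalar coefficients it cannot reach the Hilbert space rate. Fractional inertial weights attain the optimal order, whereas FISTA can diverge.

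The results have three limitations. The lower bound covers only scalar splitting methods, and it concerns rates that are independent of the dimension. The constants in Algorithm 2 are large and have not been optimized. The upper bounds require $B$ to be affine and the nonlinearity to be pointwise, and they do not treat the additional fixed point constraint of [1]. We have not determined whether scalar methods attain the same exponent for nonlocal nonlinearities such as total variation.
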